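\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\overline{\mathcal{S}}}

\begin{document}

\begin{frontmatter}
\title{Every Attainable Competitive Ratio Is Compatible with Bounded Regret on Markov Arrivals: Edge Service Hosting and Finite Task Systems}
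\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An edge hosting policy can be judged by its competitive ratio or by its regret, and the known hosting policies trade one against the other. We show that the competitive ratio costs only an additive constant on well-behaved stochastic arrivals. This holds in every task system with finitely many states and bounded costs. Given a $\sigma$-competitive policy and any other online policy $\cS$, we construct a randomized policy that is still $\sigma$-competitive against oblivious adversaries and has adversarial regret $\OO(\sqrt{T\log T})$. On every stationary source that satisfies a mild concentration condition, its expected cost exceeds that of $\cS$ by at most a source-dependent constant. The policy knows neither the source nor the horizon. For a finite request set, we obtain one $\sigma$-competitive policy whose regret against the best online policy that knows the source is bounded for every stationary irreducible Markov source, of any order and with no gap assumption. A single hosting instance shows that these results are sharp. At its optimal ratio, adversarial regret is $\Omega(\sqrt{T\log T})$, deterministic policies have linear regret on i.i.d.\ arrivals, and the concentration condition cannot be weakened to ergodicity. The general construction is not computationally efficient.
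\end{abstract}
\end{frontmatter}

\section{Introduction}

A provider that rents edge servers on short contracts must decide, slot by slot, how much of its service to keep at the edge. Hosting incurs rent, serving from the cloud incurs latency, and increasing the hosted fraction incurs a fetch cost $M$.

Prakash, Karamchandani and Moharir \cite{PKM} compare hosting policies by regret and by competitive ratio, under i.i.d.\ and adversarial arrivals, and no policy comes out ahead on all counts. Retro-Renting (RR) has a competitive ratio that does not grow with $M$, but its regret is linear even for i.i.d.\ arrivals. Follow the Perturbed Leader (FTPL) and its waiting variant W-FTPL have bounded i.i.d.\ regret when the best hosting level is unique, but their ratio bounds grow linearly in $M$. They also aim only at the best \emph{static} level, and RR often beats them on a trace where a dynamic schedule is better.

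This raises a question that is not specific to hosting: \emph{must the best worst-case guarantee be paid for on typical inputs?} A policy that concedes a fixed percentage of the ratio earns a steady budget for experiments. At the exact optimal ratio, an adversary can leave it no budget at all. We answer the question for all finite task systems \cite{BLS}, which include hosting with any number of levels, paging, and $k$-server on a finite metric. Our stochastic benchmark is the best online policy that knows the source, static or not.

\subsection{Our Contributions}

Throughout, the state space is finite, costs are bounded, and adversaries are oblivious. Let $\sigma$ be any ratio that some online policy attains, for example the optimal ratio when it is attained.

Our main result (Theorem \ref{thm:main}) converts \emph{any} online policy $\cS$ into a randomized $\sigma$-competitive policy with adversarial regret $\OO(\sqrt{T\log T})$. On every \emph{regular} source, the conversion adds at most a constant to the expected cost. The constant depends on the source, but not on the horizon or on $\cS$. Regularity is a concentration condition satisfied by i.i.d.\ sources and by stationary irreducible finite Markov and hidden Markov sources. Any regret rate attainable on a class of regular sources is therefore attainable by a $\sigma$-competitive policy, up to that constant.

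For a finite request set, we deduce that one $\sigma$-competitive policy has bounded regret on all stationary irreducible Markov sources of all orders (Theorem \ref{thm:markov}). For hosting, we may take $\sigma=2+\OO(1/M)$ when the other parameters are fixed. For paging with cache size $k$ and finitely many pages, we may take the optimal ratio $1+\frac12+\dots+\frac1k$.

We then show, inside the hosting model of \cite{PKM}, that Theorem \ref{thm:main} cannot be improved in several natural ways (Theorem \ref{thm:lower}). Randomization is necessary, the rate $\sqrt{T\log T}$ is optimal, the constant must depend on the source, and ergodicity of the source is not enough.

The main proof rests on a dichotomy. For some sources, $\sigma$ times the expected offline optimum is within a constant of the optimal online cost at every horizon. There, \emph{every} $\sigma$-competitive policy already has bounded regret. For every other source, some finite block of requests leaves positive expected slack in the competitive bound. Our policy collects this slack and uses it to commit to a learner permanently. It never needs to know which case it is in.

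\subsection{Related work}

RR and its partial-hosting variant are due to \cite{RR,partial}. Blum and Burch \cite{BB} combine task system algorithms at the loss of a factor $1+\eta$. Andrew et al.\ \cite{Andrew} prove that regret and competitive ratio conflict in a model of online convex optimization that measures the two under different timing conventions.

The closest work is that of Daniely and Mansour \cite{DM}. Building on Kapralov and Panigrahy \cite{KP}, they preserve the competitive ratio of any task system algorithm exactly. For a known horizon they obtain regret $\OO(\sqrt{T\log T})$, together with interval guarantees that we do not pursue. Zhang et al.\ \cite{ZHJL} recently obtained similar aggregation bounds for unbounded convex costs with lookahead. Applied to a competitive policy and a learner, these methods bound the extra cost over the learner by $\OO(\sqrt{T\log T})$. We reduce this to $\OO(1)$ on regular sources.

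Our two-stream combiner (Lemma \ref{lem:guard}) is a variant of those in \cite{KP,DM}, analysed with a backward heat potential as in \cite{ZCP}. We claim no novelty for its regret bounds. The new steps are to run it against the fictitious cost stream $\sigma\cdot\OPT$, to precede it with a layer of block policies, and to analyse the result through the dichotomy above. Our $\sqrt{T\log T}$ lower bound embeds in a hosting instance the obstruction to betting with bounded loss found in \cite{KP,SM}.

Simultaneous worst-case and average-case guarantees are known for smoothed quadratic optimization with martingale minimizers \cite{BMW}. They are also studied, with long-run average objectives, in beyond worst-case synthesis \cite{BFRR,KPR}. Markov paging \cite{Karlin} assumes a known source. Coester and Tudose \cite{CT} learn near-optimal policies for task systems with unknown Markov requests, without a worst-case requirement. Bounded excess loss for predicting binary Markov sources goes back to \cite{MFG}.

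\section{System Setup}

A \emph{task system} has a finite state set $X$, an initial state $x_0$, and a movement cost $d:X^2\to[0,D]$. The function $d$ vanishes on the diagonal and satisfies the triangle inequality, but need not be symmetric. Requests lie in a bounded Borel subset $\cQ$ of a Euclidean space. Serving a request $r$ in state $x$ costs $\ell(x,r)\in[0,L]$, where $L>0$. All maps are assumed measurable.

\emph{Sequence of events}: In slot $t$ the policy occupies a state $\rho_t$ and pays $d(\rho_{t-1},\rho_t)+\ell(\rho_t,r_t)$, with $\rho_0=x_0$. In the \emph{blind} convention, $\rho_t$ is chosen before $r_t$ is seen. In the \emph{lookahead} convention, it is chosen afterwards. Our positive results hold in either convention, provided all policies use the same one.

\emph{Hosting}: The model of \cite{PKM} is the blind system with levels $X=\{0=\alpha_1<\dots<\alpha_K=1\}$, $x_0=0$, $\cQ\subseteq\{0,\dots,\kappa\}$, and
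\[
d(x,y)=M(y-x)^+,\qquad \ell(x,r)=cx+g(x)r .
\]
Here $M>1$, $0<c\le\kappa$, and $g$ decreases from $g(0)=1$ to $g(1)=0$.

\emph{Request arrivals}: Adversarial sequences are fixed in advance. A \emph{source} $\nu$ is the law of a stationary process $(r_t)_{t\ge1}$. It is \emph{regular} if, for all $m$, all bounded $F:\cQ^m\to\mathbb R$ and all $\eta>0$,
\begin{equation}\label{eq:regular}
\sum_{n\ge1}\Prob_\nu\Big(\Big|\frac1n\sum_{t=1}^nF(r_t,\dots,r_{t+m-1})-\E_\nu F\Big|>\eta\Big)<\infty .
\end{equation}
A \emph{Markov source} is a stationary Markov process of some finite order $m$ on a finite $\cQ$ whose chain of positive-probability $m$-tuples is irreducible. This includes all i.i.d.\ sources on a finite $\cQ$. Markov sources, their functions, and all i.i.d.\ sources are regular (Lemma \ref{lem:chain}).

\emph{Performance metrics}: Let $\cC^\cP(T,r)$ be the cost of policy $\cP$ in slots $1,\dots,T$, averaged over its own randomness. Let $\OPT(T,r)$ be the offline optimum. For a finite request word $w$ served from $x_0$, we write $\cC^\cP(w)$ and $\OPT(w)$. For $\sigma\ge1$ and $\beta\ge0$, a policy is \emph{$(\sigma,\beta)$-competitive} if
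\[
\cC^\cP(T,r)\le\sigma\,\OPT(T,r)+\beta\qquad\text{for all }T,r.
\]
The \emph{static} policy $x$ moves to $x$ in slot 1 and stays there. The adversarial regret is
\[
\cR_A^\cP(T)=\sup_r\big(\cC^\cP(T,r)-\min_x\cC^x(T,r)\big).
\]
The regret on a source $\nu$ is
\[
\cR^\cP_\nu(T)=\E_\nu\cC^\cP(T,r)-J_\nu(T),\qquad J_\nu(T)=\inf_{\cP'}\E_\nu\cC^{\cP'}(T,r).
\]
The infimum is over all online policies, which may depend on $\nu$ and $T$. Hence $\cR_\nu^\cP$ is at least the stochastic regret of \cite{PKM}, whose benchmark is static.

\begin{remark}\label{rem:classical}
Classical task systems have lookahead, a symmetric $d$, and tasks $r\in[0,\infty]^X$ with finite minimum. Put
\[
\ell(x,r)=\min_y\{2d(x,y)+r(y)\}-\min_y r(y)\in[0,2D].
\]
Then $\ell(x,r)\le r(x)-\min r$, and a policy that pays $\ell(x,r)$ can be simulated by a detour to the minimizing $y$. So policies transfer in both directions at no extra cost, apart from the term $\sum_t\min r_t$ that all of them pay. For paging and $k$-server on a finite metric, this term is zero. For unrestricted tasks, $\ell(\cdot,r)$ is itself a task, so a competitive algorithm can be run on it. Our positive results therefore cover both cases, provided $\E_\nu\min r_t<\infty$.
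\end{remark}

\section{Policies}

Fix a $(\sigma,\beta)$-competitive policy $\cA$ and an arbitrary online policy $\cS$. Put
\[
H=\beta+(\sigma+1)D+\sigma L,
\]
and fix $\epsilon\in(0,H]$. No policy pays more than $D+L\le H$ in a slot. To \emph{follow} a policy means to simulate it and occupy its state.

\emph{The guard}: The guard with parameter $\epsilon$ reads a \emph{base} stream $a_t\in[0,H]$ and a \emph{challenger} stream $b_t\in[0,H]$. Write $a_{1:t}$ and $b_{1:t}$ for their partial sums. With $\lambda_i=2^{-i}/(8H)$, define
\[
q(x,v)=\frac{\epsilon}{16H}\sum_{i\ge0}4^{-i}\exp\big(\lambda_ix-8H\lambda_i^2v\big).
\]
Before slot $t$, the guard outputs
\[
p_t=\min\{1,\;q(a_{1:t-1}-b_{1:t-1},\,b_{1:t-1})\},
\]
and we set $p_0=0$. It draws one uniform variable $U\in[0,1)$ at the start, and selects the challenger in slot $t$ exactly when $U<p_t$. For fixed streams, its selection changes in slot $t$ with probability $|p_t-p_{t-1}|$.

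\emph{Block policies}: A \emph{block rule} $f$ of length $m$ is a deterministic policy for $m$ slots that sees requests only after rounding them down to some dyadic grid. For $0\le i<m$, the block policy $\Pi_{f,i}$ stays at $x_0$ for $i$ slots. It then follows a fresh copy of $f$ in each successive block of $m$ slots. There are countably many block policies. List them as $\Pi_1,\Pi_2,\dots$, with the $|X|$ static policies first.

\emph{The guarded policy}: Algorithm \ref{alg:Z} defines $\cZ=\cZ(\cA,\cS)$. All guards use independent random variables. Their streams are costs averaged over the randomness of the simulated policies, so every $p_t$ is a deterministic function of the past requests. In any slot, only finitely many guards have started. Hence the policies $\cS_j$ agree up to that slot for all large $j$, and $\bS$ is well defined.

\begin{algorithm}[ht]
\caption{The guarded policy $\cZ(\cA,\cS)$}\label{alg:Z}
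Set $\cS_0=\cS$\;
\For{$j=1,2,\dots$}{
Let $\cS_j$ follow $\cS_{j-1}$ before slot $t_j=1+\lfloor\log_2j\rfloor$\;
From slot $t_j$ on, let $\cS_j$ follow the selection of a guard with parameter $\epsilon_j=\epsilon/(j(j+1))$, base $\cS_{j-1}$ and challenger $\Pi_j$\;
}
Let $\bS$ be the limit of the policies $\cS_j$\;
Run a final guard with parameter $\epsilon$, where $a_t=\sigma(\OPT(t,r)-\OPT(t-1,r))$ and $b_t$ is the expected cost of $\bS$ in slot $t$\;
When it selects the challenger, follow $\bS$\;
In each maximal run of slots in which it selects the base, follow a fresh copy of $\cA$, started at $x_0$ with an empty history\;
\end{algorithm}

Note that $0\le a_t\le\sigma L\le H$ in the final guard. That guard compares $\bS$ with the competitive \emph{bound}. It never looks at the actual cost of $\cA$.

\emph{The lazy learner $\cL$}: Let $\cQ$ be finite. An \emph{action} is a point of $X$ in the blind convention, and a map $\cQ\to X$ under lookahead. A \emph{finite-state policy} is a deterministic finite automaton that reads the requests and whose state determines its current position and next action. List these policies as $\Phi_1,\Phi_2,\dots$, each simulated from slot 1. Let $I_k=\{2^k+1,\dots,2^{k+1}\}$. The learner follows $\Phi_1$ in slots 1 and 2. In $I_k$, for $k\ge1$, it follows $\Phi_j$ for the least $j\le k$ whose cost in $I_{k-1}$ is within $2^{3k/4}$ of the lowest such cost among $\Phi_1,\dots,\Phi_k$.

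\section{Main Results and Discussion}

\subsection{Achievability}

\begin{theorem}[Any policy can be made competitive]\label{thm:main}
In any task system as above, let $\cA$ be $(\sigma,\beta)$-competitive, let $\cS$ be any online policy, and let $0<\epsilon\le H$. Then $\cZ=\cZ(\cA,\cS)$ has the following properties.
\begin{enumerate}[(a)]
\item $\cZ$ is $(\sigma,\beta+\epsilon)$-competitive.
\item Let $\cP$ be $\cS$ or a static policy, and let $\Lambda=\ln(e|X|TH/\epsilon)$. For all $T$ and $r$, with an absolute implied constant,
\[
\cC^\cZ(T,r)\le\cC^\cP(T,r)+\OO\Big(\sqrt{H\Lambda\,\cC^\cP(T,r)}+H\Lambda\Big).
\]
In particular, $\cR^\cZ_A(T)=\OO(\sqrt{T\log T})$ for a fixed system.
\item For every regular source $\nu$ there is a constant $B_\nu$, independent of $T$ and of $\cS$, such that
\[
\E_\nu\cC^\cZ(T,r)\le\E_\nu\cC^\cS(T,r)+B_\nu\qquad\text{for all }T.
\]
\item For every source $\nu$, regular or not, $\cR_\nu^\cZ(T)=o(T)$.
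\end{enumerate}
\end{theorem}

In part (c), $B_\nu$ may also depend on the system and on $\sigma,\beta,\epsilon$. Nothing is assumed about $\cS$: it may be a learner, a heuristic, or a policy designed for one particular source. The next result supplies a good choice of $\cS$.

\begin{theorem}[Markov Arrivals]\label{thm:markov}
Let $\cQ$ be finite and let $\cA$ be $(\sigma,\beta)$-competitive. The single policy $\cZ=\cZ(\cA,\cL)$ is $(\sigma,\beta+\epsilon)$-competitive, has $\cR_A^\cZ(T)=\OO(\sqrt{T\log T})$, and satisfies
\[
\sup_T\cR^\cZ_\nu(T)<\infty\qquad\text{for every Markov source }\nu .
\]
\end{theorem}

The policy does not know the order of the source, and the source may have several optimal policies.

\begin{corollary}\label{cor:apps}
\begin{enumerate}[(a)]
\item In the hosting problem, let $s=\max_{i\ge2}(1-g(\alpha_i))/\alpha_i$ and $0<\epsilon\le1$. There is a $(2+s\kappa/M,\epsilon)$-competitive policy with adversarial regret $\OO(\sqrt{T\log T})$ and bounded regret on every Markov source. If $M\ge s\kappa$, its adversarial regret is $\OO(\sqrt{\kappa MT\Lambda}+M\Lambda)$, where $\Lambda=\ln(eKTM/\epsilon)$.
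\item For paging with cache size $k$ and finitely many pages, there is a $(1+\frac12+\dots+\frac1k)$-competitive algorithm with the following property. On every Markov source, its expected number of page fetches is within a source-dependent constant of that of the best online algorithm that knows the source.
\end{enumerate}
\end{corollary}

In \cite{PKM} the competitive ratio has no additive term and is taken over sequences with at least one request. On such sequences $\OPT\ge\min\{1,M\alpha_2\}$. In that sense, the policy in (a) has ratio at most $2+s\kappa/M+\epsilon/\min\{1,M\alpha_2\}$. This decreases with $M$, whereas the bounds for FTPL and W-FTPL grow linearly. The ratio in (b) is optimal when there are more than $k$ pages \cite{Fiat}.

\subsection{Fundamental Limits}

\begin{theorem}[Sharpness]\label{thm:lower}
Consider hosting with levels $\{0,\frac12,1\}$, $g(x)=1-x$, $c=M=2$ and $\cQ=\{0,4\}$.
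\begin{enumerate}[(a)]
\item The optimal competitive ratio is $3/2$, and a deterministic policy attains it with $\beta=0$.
\end{enumerate}
Now let $\cP$ be any $(3/2,\beta)$-competitive policy.
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item If $\cP$ is deterministic, or if $\beta=0$, then $\cR^\cP_\nu(T)=\Omega(T)$ for every i.i.d.\ source that gives both requests positive probability.
\item For every large $T$ there is a first-order Markov source on which $\cP$ costs $\Omega(\sqrt{T\log T})$ more in expectation than never hosting. In particular, $\cR_A^\cP(T)=\Omega(\sqrt{T\log T})$.
\item There is an ergodic source $\nu$, not depending on $\cP$, for which never hosting is an optimal online policy and $\sup_T\cR_\nu^\cP(T)=\infty$.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem \ref{thm:main} needs both randomization and $\epsilon>0$. On this instance, the linear regret that \cite{PKM} found for RR is shared by every deterministic policy with the optimal ratio. Part (c) shows that the rate in Theorem \ref{thm:main}(b) is optimal in $T$, and that $B_\nu$ cannot be uniform in $\nu$. Part (d) shows that regularity cannot be replaced by ergodicity.

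W-FTPL is designed so that its i.i.d.\ regret is polylogarithmic in $M$. The policy of Corollary \ref{cor:apps}(a) lacks this property, and so must any policy with a comparable ratio and no additive term.

\begin{proposition}\label{prop:M}
Consider hosting with levels $\{0,1\}$ and $c<\kappa$. Suppose $\cC^\cP\le\sigma\,\OPT$ on all sequences with at least one request. For the source $r_t\equiv\kappa$,
\[
\liminf_{T\to\infty}\cR^\cP_\nu(T)\ge\frac{\kappa-c}{2}\Big\lfloor\frac{M}{2\sigma\kappa}\Big\rfloor .
\]
\end{proposition}

\section{Proof of theorems}

\subsection{Analysis of the guard}

Define
\begin{align*}
G_T&=\sum_{t=1}^T\big[(1-p_t)a_t+p_tb_t+H|p_t-p_{t-1}|\big],\\
\Gamma_\epsilon(v)&=\min_{i\ge0}\big\{2^{-i}v+2^{i+3}H\ln(4^{i+2}H/\epsilon)\big\}.
\end{align*}
The function $\Gamma_\epsilon$ is nondecreasing. Let $\Lambda\ge\ln(e+(H+v)/\epsilon)$, and take the largest $i$ with $4^i\le\max\{1,v/(H\Lambda)\}$. This choice gives
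\begin{equation}\label{eq:Gamma}
\Gamma_\epsilon(v)=\OO\big(\sqrt{Hv\Lambda}+H\Lambda\big).
\end{equation}

\begin{lemma}\label{lem:guard}
For all streams with values in $[0,H]$ and all $T$:
\begin{enumerate}[(a)]
\item $G_T\le a_{1:T}+\epsilon$;
\item $G_T\le b_{1:T}+\Gamma_\epsilon(b_{1:T})+\epsilon$;
\item if $a_{1:T}-b_{1:T}\ge\Gamma_\epsilon(b_{1:T})$, then $p_{T+1}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $H=1$. Termwise differentiation and $\lambda_i\le1/8$ give
\[
q_v=-8q_{xx},\qquad 0<8q_{xx}\le q_x .
\]
As a function of $x$, $q$ increases from $0$ to $\infty$. Let $\theta(v)$ solve $q(\theta(v),v)=1$. The $i$th term of $q$ equals $1$ when $x$ equals the $i$th expression in the definition of $\Gamma_\epsilon(v)$. Hence $\theta(v)\le\Gamma_\epsilon(v)$, which proves (c).

Put $p=\min\{1,q\}$ and $\Psi(x,v)=\int_{-\infty}^xp(y,v)\,dy$. Then
\[
\Psi_x=p,\qquad \Psi_v=-8q_x(\min\{x,\theta(v)\},v).
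\]
Integrating $q$ termwise, and using $1/\lambda_i\ge8$ in the second bound, gives
\begin{equation}\label{eq:Psi}
\Psi(0,0)\le\epsilon,\qquad \Psi(x,v)\ge8p(x,v)+(x-\theta(v))^+ .
\end{equation}

We follow the point $(x,v)=(a_{1:t}-b_{1:t},b_{1:t})$ through slot $t$ in two moves.

First, move along $z\mapsto(x-z,v+z)$ for $0\le z\le b_t$. The value of $p$ falls from $p_t$ to some $p_t-\delta_t$. Where $q<1$, we have $-dp/dz=q_x+8q_{xx}\le2q_x$, so $\Psi_v\le4\,dp/dz$. The last inequality also holds where $q>1$, since there $dp/dz=0$. Thus $d\Psi/dz\le-p+4\,dp/dz$, and $\Psi$ changes by at most
\[
-(p_t-\delta_t)b_t-4\delta_t\le-p_tb_t-3\delta_t .
\]

Second, increase $x$ by $a_t$. The value of $p$ rises by some $u_t\ge0$, to $p_{t+1}$. So $\Psi$ changes by at most $p_{t+1}a_t\le p_ta_t+u_t$.

Let $\delta=\sum_{t\le T}\delta_t$, so that $\sum_{t\le T}u_t=\delta+p_{T+1}-p_1$. Let $\Psi_T$ be the final potential. Summing over slots gives
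\[
\sum_{t\le T}p_t(a_t-b_t)\ge\Psi_T-\epsilon+2\delta-p_{T+1}.
\]
We also have
\[
\sum_{t\le T}|p_t-p_{t-1}|\le p_1+\sum_{t\le T}(u_t+\delta_t)=2\delta+p_{T+1}.
\]
Subtracting and applying \eqref{eq:Psi},
\[
a_{1:T}-G_T\ge\Psi_T-2p_{T+1}-\epsilon\ge\big(a_{1:T}-b_{1:T}-\theta(b_{1:T})\big)^+-\epsilon .
\]
This proves (a) and (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

By the triangle inequality, starting to follow a different policy costs at most $D$ extra. Splitting an optimal schedule in two gives, for all words $w$ and $w'$,
\begin{equation}\label{eq:super}
\OPT(ww')\ge\OPT(w)+\OPT(w')-D .
\end{equation}

\begin{lemma}\label{lem:Sbar}
For all $T$, $r$ and $j$, with $\Lambda_j=\ln(ejTH/\epsilon)$,
\begin{align*}
\cC^{\bS}(T,r)&\le\cC^\cS(T,r)+\epsilon,\\
\cC^{\bS}(T,r)&\le\cC^{\Pi_j}(T,r)+\OO\Big(\sqrt{H\Lambda_j\,\cC^{\Pi_j}(T,r)}+H\Lambda_j\Big).
\end{align*}
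The implied constant is absolute.
\end{lemma}

\begin{proof}
The uniform variable of the $j$th guard is independent of $\cS_{j-1}$, and each change of selection costs at most $D\le H$ extra. So from slot $t_j$ on, the expected cost of $\cS_j$ is at most the quantity $G$ of that guard. The earlier slots cost at most $H\log_2j$ in total. Lemma \ref{lem:guard} now gives
\begin{align*}
\cC^{\cS_j}&\le\cC^{\cS_{j-1}}+\epsilon_j,\\
\cC^{\cS_j}&\le\cC^{\Pi_j}+\Gamma_{\epsilon_j}(\cC^{\Pi_j})+\epsilon_j+H\log_2j .
\end{align*}
Since $\sum_j\epsilon_j=\epsilon$, the first bound implies $\cC^{\bS}\le\cC^{\cS_j}+\epsilon$ for every $j\ge0$. Taking $j=0$ gives the first claim. The second follows from the second bound, \eqref{eq:Gamma} and $\cC^{\Pi_j}\le HT$.
\end{proof}

From now on, $a_t,b_t,p_t$ and $G_T$ refer to the final guard. Thus $a_{1:T}=\sigma\,\OPT(T,r)$ and $b_{1:T}=\cC^{\bS}(T,r)$.

\begin{lemma}\label{lem:account}
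$\cC^\cZ(T,r)\le G_T+\beta$.
\end{lemma}

\begin{proof}
Condition on the uniform variable of the final guard, and split $\{1,\dots,T\}$ into maximal runs with the same selection. A challenger run $I$ has expected cost at most $\sum_{t\in I}b_t+D$. By \eqref{eq:super}, a base run $I$ with request word $w$ has expected cost at most
\[
D+\sigma\,\OPT(w)+\beta\le\sum_{t\in I}a_t+\beta+(\sigma+1)D .
\]
A base run that starts in slot 1 costs at most $\sum_{t\in I}a_t+\beta$. Every other run starts with a change of selection, where slot 0 counts as a base slot, and its overhead is at most $H$. Averaging over the uniform variable proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Lemmas \ref{lem:guard}(a) and \ref{lem:account} give (a). Lemmas \ref{lem:guard}(b) and \ref{lem:account} give
\begin{equation}\label{eq:ZS}
\cC^\cZ(T,r)\le\cC^{\bS}(T,r)+\Gamma_\epsilon\big(\cC^{\bS}(T,r)\big)+\beta+\epsilon .
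\end{equation}
Static policies have index at most $|X|$. So Lemma \ref{lem:Sbar} gives $\cC^{\bS}\le\cC^\cP+\OO(\sqrt{H\Lambda\cC^\cP}+H\Lambda)$ for every $\cP$ in (b). In particular, $\cC^{\bS}=\OO(\cC^\cP+H\Lambda)$. Substituting into \eqref{eq:ZS}, and using \eqref{eq:Gamma} and $\beta,\epsilon\le H$, proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(c) and (d)}

\begin{lemma}\label{lem:blocks}
\begin{enumerate}[(a)]
\item $J_\nu(m)=\inf_f\E_\nu\cC^f(m,r)$, where $f$ ranges over block rules of length $m$.
\item Let $f$ have length $m$, and let $w_1,\dots,w_n$ be the request words of the complete blocks of $\Pi_{f,i}$ within the first $T$ slots. Then
\begin{align*}
\cC^{\Pi_{f,i}}(T,r)&\le\sum_{k=1}^n(\cC^f(w_k)+D)+2mH,\\
\OPT(T,r)&\ge\sum_{k=1}^n(\OPT(w_k)-D).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
A randomized policy is a mixture of deterministic ones. Each decision of a deterministic policy is a Borel map into the finite set $X$. Dyadic cells generate the Borel sets, so this map agrees with a function of the rounded requests outside an event of arbitrarily small probability. Costs are bounded, which proves (a). For (b), each restart of $f$ costs at most $D$ extra, and fewer than $2m$ slots lie outside complete blocks. The bound on $\OPT$ follows from \eqref{eq:super}.
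\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
We distinguish two cases, which depend on $\nu$ but not on $\cS$.

\emph{Case I: $\sigma\,\E_\nu\OPT(m,r)\le J_\nu(m)+(\sigma+1)D$ for every $m$.} By part (a),
\[
\E_\nu\cC^\cZ(T,r)\le J_\nu(T)+(\sigma+1)D+\beta+\epsilon\le\E_\nu\cC^\cS(T,r)+H+\epsilon .
\]

\emph{Case II: the inequality fails for some $m$.} By Lemma \ref{lem:blocks}(a), there is a block rule $f$ of length $m$ such that the bounded function
\[
F(w)=\sigma\,\OPT(w)-\cC^f(w)-(\sigma+1)D
\]
has mean $\mu>0$. Write $F_t=F(r_t,\dots,r_{t+m-1})$.

By Lemma \ref{lem:blocks}(b), the difference $\sigma\,\OPT(T,r)-\cC^{\Pi_{f,i}}(T,r)$ is at least the sum of $F$ over the complete blocks of $\Pi_{f,i}$, minus $2mH$. Each window of $m$ slots inside $\{1,\dots,T\}$ is a complete block for exactly one offset $i$. Averaging over $i$ and applying Lemma \ref{lem:Sbar} to these $m$ policies gives
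\begin{equation}\label{eq:slack}
a_{1:T}-b_{1:T}\ge\frac1m\sum_{t=1}^{T-m+1}F_t-e(T).
\end{equation}
Here $e(T)=o(T)$ is a deterministic function that depends on neither $r$ nor $\cS$.

Let $\tau$ be the supremum of all $n$ with $\sum_{t\le n}F_t<n\mu/2$, or $0$ if there is no such $n$. We claim that $\E_\nu\tau<\infty$. If $n$ has this property, then every integer $n'$ with $n\le n'\le n+n\mu/(4\|F\|_\infty)$ satisfies $\sum_{t\le n'}F_t<3n'\mu/4$. So the number of $n'$ satisfying this last inequality is at least $\tau\mu/(4\|F\|_\infty)$. That number has finite mean by \eqref{eq:regular}, which proves the claim.

Choose a deterministic $T_0\ge m$ such that
\[
\frac{(T-m+1)\mu}{2m}-e(T)\ge\Gamma_\epsilon(HT)\qquad\text{for all }T\ge T_0 .
\]
By \eqref{eq:slack} and Lemma \ref{lem:guard}(c), $p_t=1$ for all $t\ge\tau':=\tau+T_0+1$. Hence $G_T-b_{1:T}$ is constant for $T\ge\tau'$. Apply Lemma \ref{lem:guard}(b) at time $\min\{T,\tau'\}$, and then Lemmas \ref{lem:account} and \ref{lem:Sbar}. For all $T$, this gives
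\[
\cC^\cZ(T,r)\le\cC^\cS(T,r)+\Gamma_\epsilon(H\tau')+\beta+2\epsilon .
\]
Finally, $\Gamma_\epsilon(v)\le v+8H\ln(16H/\epsilon)$. So the additive term has finite mean, and it does not depend on $T$ or $\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Let $\gamma=\inf_m(J_\nu(m)+D)/m$, so that $J_\nu(T)\ge\gamma T-D$. Given $\eta>0$, Lemma \ref{lem:blocks}(a) provides a rule $f$ of some length $m$ with $\E_\nu\cC^f(m,r)+D\le(\gamma+\eta)m$. By stationarity and Lemma \ref{lem:blocks}(b),
\[
\E_\nu\cC^{\Pi_{f,0}}(T,r)\le(\gamma+\eta)T+2mH .
\]
By \eqref{eq:ZS} and Lemma \ref{lem:Sbar}, $\cZ$ costs at most $o(T)$ more than $\Pi_{f,0}$, uniformly in $r$. Hence $\limsup_T\cR^\cZ_\nu(T)/T\le\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:markov} and Corollary \ref{cor:apps}}

\begin{lemma}\label{lem:learner}
$\sup_T\cR_\nu^\cL(T)<\infty$ for every Markov source $\nu$.
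\end{lemma}

\begin{proof}
Let $\nu$ have order $m$. For $t\ge m$, put $z_t=(r_{t-m+1},\dots,r_t)$ and $\omega_t=(\rho_t,z_t)$. These are the states of a finite Markov decision process. It is communicating, because $z_t$ is irreducible and any position can be chosen in any slot.

For a finite communicating process, the average-cost optimality equation has a solution with constant gain \cite[Chapters 8 and 9]{Puterman}. That is, there are a number $\gamma$ and a function $h$ such that the \emph{gap}
\[
\Delta(\omega,u)=\E[\text{next slot's cost}+h(\omega')\mid\omega,u]-\gamma-h(\omega)
\]
is nonnegative for every action $u$, and is zero for at least one $u$ at each $\omega$. Here $\omega'$ is the next state.

Let $\Delta_t$ be the gap of the action that a deterministic policy uses in slot $t$. For $m\le t'<t''$, its cost in slots $t'+1,\dots,t''$ equals
\begin{equation}\label{eq:bellman}
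\gamma(t''-t')+\sum_{t=t'+1}^{t''}\Delta_t+h(\omega_{t'})-h(\omega_{t''})+N_{t''}-N_{t'},
\end{equation}
where $N$ is a martingale with increments bounded by $H+2\|h\|_\infty$. Taking expectations gives $J_\nu(T)\ge\gamma T-\OO(1)$. It therefore suffices to show that the total gap of $\cL$ has finite mean.

Some finite-state policy $\Phi_{j^*}$ stores $\omega_t$ and always takes a zero-gap action after slot $m$. For each $j\le j^*$, the automaton state of $\Phi_j$ together with $z_t$ forms a finite Markov chain, and $\Delta_{t+1}$ is a function of its state. Call a recurrent class of this chain \emph{good} if the gap vanishes on it, and \emph{bad} otherwise. There are finitely many bad classes, so their stationary mean gaps are all at least some $2\eta>0$. Let $j^\circ$ be the least $j$ whose chain is absorbed in a good class. This index is random, and $j^\circ\le j^*$ almost surely.

For large $k$, let $E_k$ be the event that the following three conditions hold.
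\begin{enumerate}[(i)]
\item Each chain $j\le j^*$ is in a recurrent class at time $2^{k-1}$.
\item Each of these chains that is in a bad class accumulates a gap of at least $\eta2^{k-1}$ during $I_{k-1}$.
\item For each $j\le k$, the martingale of $\Phi_j$ changes by at most $2^{3k/4}/4$ in absolute value over $I_{k-1}$.
\end{enumerate}
Absorption times of finite chains have geometric tails. Together with Lemma \ref{lem:chain} for (ii) and Azuma's inequality for (iii), this gives $\Prob(E_k^c)\le Bk\exp(-2^{k/2}/B)$ for some constant $B$.

Let $\xi_k=2^{3k/4}/4+2\|h\|_\infty$. On $E_k$, equation \eqref{eq:bellman} bounds the costs in $I_{k-1}$ as follows. Every $\Phi_j$ with $j\le k$ pays at least $\gamma2^{k-1}-\xi_k$. The policy $\Phi_{j^\circ}$ pays at most $\gamma2^{k-1}+\xi_k$. Every $\Phi_j$ with $j<j^\circ$ pays at least $(\gamma+\eta)2^{k-1}-\xi_k$. So for all $k$ beyond a deterministic threshold, $\cL$ follows $\Phi_{j^\circ}$ in $I_k$ whenever $E_k$ holds.

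On $E_{k-1}\cap E_k$, the learner enters $I_k$ in the same position as $\Phi_{j^\circ}$ and takes the same actions. Its gap in $I_k$ is then zero. Gaps are bounded and $\sum_k2^k(\Prob(E_{k-1}^c)+\Prob(E_k^c))<\infty$, so the total gap has finite mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Markov sources are regular. Combine Lemma \ref{lem:learner} with Theorem \ref{thm:main}(a)--(c) for $\cS=\cL$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:apps}]
For (a), apply Theorem \ref{thm:markov} to the policy of Lemma \ref{lem:ogd}, with $D=M$ and $L=2\kappa$. Note that $s\ge1$. If $M\ge s\kappa$, then $\sigma\le3$ and $H\le10M$. The best static policy costs at most $\kappa T$, so Theorem \ref{thm:main}(b) gives the explicit bound. For (b), use Remark \ref{rem:classical} and the $(1+\frac12+\dots+\frac1k)$-competitive paging algorithm of \cite{MS}.
\end{proof}

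\subsection{Proof of Theorem \ref{thm:lower}}

Write $r_t=4y_t$ with $y_t\in\{0,1\}$, and put $y_0=0$. For $\chi_t\in[0,1]$ we have $(\rho_t-\rho_{t-1})^+\ge\chi_t(\rho_t-\rho_{t-1})$. So for any $\chi_1,\dots,\chi_{T+1}\in[0,1]$, a schedule costs at least
\begin{equation}\label{eq:dual}
\sum_{t=1}^T\big[4y_t+\rho_t(2-4y_t+2\chi_t-2\chi_{t+1})\big]+2\chi_{T+1}\rho_T .
\end{equation}
Equality holds if all the fetch inequalities are tight.

For a policy $\cP$, let $\bar\rho_t$ be its expected level in slot $t$, which is a function of $y_1,\dots,y_{t-1}$. Define
\[
\xi_t=3y_t-1-y_{t-1},\qquad W_T=\sum_{t=1}^T(y_{t-1}-2\bar\rho_t)\,\xi_t .
\]
The increments of $W$ are at most $4$ in absolute value.

\begin{lemma}\label{lem:bet}
We have $\OPT(T,r)=\sum_{t\le T}(4y_t-2y_{t-1}y_t)$, and every policy satisfies
\begin{equation}\label{eq:bet}
\cC^\cP(T,r)-\tfrac32\OPT(T,r)\ge W_T-2y_T(1-\bar\rho_T).
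\end{equation}
Equality holds for the policy $\rho_t=y_{t-1}/2$.
\end{lemma}

\begin{proof}
In \eqref{eq:dual}, take $\chi_t=y_t(1-y_{t-1})$ for $t\le T$ and $\chi_{T+1}=0$. The coefficient of $\rho_t$ is nonpositive when $y_t=1$ and nonnegative when $y_t=0$. So the bound is minimized by $\rho_t=y_t$, for which it is tight. This gives the formula for $\OPT$.

Next take $\chi_t=y_{t-1}$. The coefficient of $\rho_t$ in the sum becomes $-2\xi_t$. Moreover,
\[
4y_t-\tfrac32(4y_t-2y_{t-1}y_t)=y_{t-1}\xi_t-2(y_t-y_{t-1}).
\]
Summing over $t$ gives \eqref{eq:bet}. For $\rho_t=y_{t-1}/2$, all the fetch inequalities are tight.
\end{proof}

We say that $y$ \emph{flips} in slot $t$ if $y_t\ne y_{t-1}$. In the \emph{critical process}, $y$ flips independently with probability $1/3$ in every slot. Then $\xi_t$ has conditional mean zero, so $W$ is a martingale.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
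The policy $\rho_t=y_{t-1}/2$ has $W\equiv0$, so it is $(3/2,0)$-competitive. Under the critical process, every policy has $\E\,\cC^\cP\ge\frac32\E\,\OPT-2$, and $\E\,\OPT\to\infty$. So no smaller ratio is possible.
\end{proof}

For the remaining parts, \eqref{eq:bet} and competitiveness give $W_T\le\beta+2y_T$ on every sequence.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We first find a finite history $w$ after which $W$ is constant on every continuation.

Suppose $\cP$ is deterministic. Then $W$ is integer-valued and bounded above, so it attains its maximum over all histories at some $w$. Given the past, $\xi_t$ can take either sign. Hence the next coefficient $y_{t-1}-2\rho_t$ must be zero, and both one-slot extensions of $w$ are again maximizers. By induction, $W$ is constant after $w$.

Suppose instead that $\beta=0$. Then $W_t\le0$ whenever $y_t=0$. Under the critical process, stop at the first $t'\ge t$ with $y_{t'}=0$. This time has finite mean, so optional stopping gives $W_t\le0$ on every history. Since $\E W_t=0$ and every history has positive probability, $W\equiv0$. We take $w$ to be empty.

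Now let the $y_t$ be i.i.d.\ with mean $p\in(0,1)$. Given the prefix $w$, Lemma \ref{lem:bet} shows that the expected cost is at least $3p(2-p)T-\OO(1)$. Given any other prefix of that length, each later slot costs at least $\min\{4p,2\}$ in expectation. The best static policy costs $\min\{4p,2\}T+\OO(1)$. We have $3p(2-p)>4p$ for $p<2/3$, and $3p(2-p)>2$ for $p\ge1/2$. Since $w$ has positive probability, the regret is $\Omega(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
For $0\le\delta\le1/6$, let $\nu_\delta$ be the Markov source in which $y_1$ is uniform and later flips are independent with probability $1/3+\delta$. Put $Y=\beta+2-W_T$. Then $0\le Y\le\beta+2+4T$. Under $\nu_0$, all increments of $W$ after the first have mean zero, so $\E_{\nu_0}Y\le\beta+6$.

The likelihood ratio of $\nu_\delta$ to $\nu_0$ on $T$ slots is $\prod_{t=2}^T(1+\zeta_t)$, where $\zeta_t=3\delta$ at a flip and $\zeta_t=-3\delta/2$ otherwise. Under $\nu_0$, the $\zeta_t$ are i.i.d.\ with mean zero and second moment $9\delta^2/2$, and $|\zeta_t|\le1$. Hence $\E_{\nu_0}(1+\zeta_t)^4\le1+50\delta^2$. H\"older's inequality gives
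\[
\E_{\nu_\delta}Y\le e^{13\delta^2T}\big(\E_{\nu_0}Y^{4/3}\big)^{3/4}\le e^{13\delta^2T}(\beta+6)^{3/4}(\beta+2+4T)^{1/4}.
\]
Choose $\delta=\delta_T:=\sqrt{\ln T/(104T)}$, which is at most $1/6$. Then $\E_{\nu_\delta}Y=\OO(T^{3/8})$.

By Lemma \ref{lem:bet},
\[
\E_{\nu_\delta}\OPT(T,r)=T+1+(T-1)(\tfrac13+\delta)\ge(\tfrac43+\delta)T .
\]
Inequality \eqref{eq:bet} now yields
\begin{equation}\label{eq:hard}
\E_{\nu_{\delta_T}}\cC^\cP(T,r)\ge2T+\tfrac32\delta_TT-\OO(T^{3/8})=2T+\Omega(\sqrt{T\log T}).
\end{equation}
Never hosting has expected cost $2T$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(d)]
Suppose $y_1$ is uniform and the flips in slots $t\ge2$ are independent, with arbitrary fixed probabilities $f_t\in[1/3,1/2]$. We first show that every online policy has expected cost at least $2T$.

Put $\tilde y_0=0$ and $\tilde y_t=2y_t-1$ for $t\ge1$. Put $\vartheta_1=0$ and $\vartheta_t=1-2f_t\in[0,1/3]$ for $t\ge2$. The conditional mean of $\tilde y_t$ given the past is then $\vartheta_t\tilde y_{t-1}$. Define $\eta_{T+1}=0$ and $\eta_t=\vartheta_t(1+\eta_{t+1})$, so that $\eta_t\in[0,1/2]$. In \eqref{eq:dual}, take $\chi_t=\frac12+\eta_t\tilde y_{t-1}$. The coefficient of $\rho_t$ in the sum is
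\[
2\big(\eta_t\tilde y_{t-1}-(1+\eta_{t+1})\tilde y_t\big),
\]
which has conditional mean zero. So the expected cost is at least $\sum_t4\,\E y_t=2T$.

Now generate the flip probabilities by a hidden stationary renewal process of i.i.d.\ segments. A segment has type $k\ge1$ with probability proportional to $k^{-2}2^{-k}$. A segment of type $k$ has length $2^{k+1}$ and flip probability $1/3+\delta_{2^k}$. The mean segment length is finite. Let $y_1$ be uniform and independent of the hidden process. The type, the position within the segment, and $y_t$ together form a stationary, irreducible, positive recurrent Markov chain. So the resulting source $\nu$ is ergodic.

Conditionally on the hidden process, every policy has expected cost at least $2T$, and never hosting has expected cost exactly $2T$. Hence $J_\nu(T)=2T$. For $T=2^k$, with probability $\Omega(k^{-2})$ the first $T$ slots lie in a single segment of type $k$. On that event, \eqref{eq:hard} applies. Thus $\cR_\nu^\cP(2^k)=\Omega(2^{k/2}k^{-3/2})$, which is unbounded.
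\end{proof}

\subsection{Proof of Proposition \ref{prop:M}}

\begin{proof}
Let $\phi_t=\Prob(\rho_t=0)$ on the sequence $r_t\equiv\kappa$. Never hosting costs $\kappa t$ up to slot $t$, so $M(1-\phi_t)\le\cC^\cP(t,r)\le\sigma\kappa t$. Hence $\phi_t\ge1/2$ for $t\le M/(2\sigma\kappa)$. Comparing with always hosting, which costs $cT+M$, gives
\[
\cR^\cP_\nu(T)\ge(\kappa-c)\sum_{t\le T}\phi_t-M\phi_T .
\]
If $\sum_t\phi_t=\infty$, the regret diverges. Otherwise $\phi_T\to0$, and the bound follows.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:chain}
Let $(\omega_t)$ be an irreducible finite Markov chain with any initial state, and let $\varphi$ have stationary mean $\bar\varphi$. For every $\eta>0$ there is a constant $B$ such that
\[
\Prob\Big(\Big|\sum_{t\le n}\varphi(\omega_t)-n\bar\varphi\Big|>\eta n\Big)\le Be^{-n/B}\qquad\text{for all }n.
\]
Every function of a stationary irreducible finite Markov chain is a regular source, and so is every i.i.d.\ source.
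\end{lemma}

\begin{proof}
Let $P$ be the transition matrix. The Poisson equation $\varphi-\bar\varphi=u-Pu$ has a solution $u$. So the centred sum is a martingale with bounded increments plus a bounded term, and Azuma's inequality applies. The positive-probability windows of a fixed length in an irreducible chain again form an irreducible chain, which gives \eqref{eq:regular}. For an i.i.d.\ source, split the windows of length $m$ into $m$ i.i.d.\ subsequences and apply Hoeffding's inequality to each.
\end{proof}

The next lemma is a blind counterpart of the known ratio 2 for one-dimensional convex problems with lookahead \cite{Bansal}. We include a proof for completeness.

\begin{lemma}\label{lem:ogd}
The hosting problem has a $(2+s\kappa/M,0)$-competitive policy.
\end{lemma}

\begin{proof}
Let $0=v_0<\dots<v_n=1$ be the breakpoints of the lower convex envelope of the points $(\alpha_i,g(\alpha_i))$. They are hosting levels at which the envelope equals $g$. Let $-s_j$ be the slope on $[v_{j-1},v_j]$ and let $w_j=v_j-v_{j-1}$. Then $s=s_1>\dots>s_n\ge0$. For a sequence $z_t\in[0,1]$ with $z_0=0$, define
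\[
V_j(z)=\sum_{t=1}^T\big[cz_t+s_jr_t(1-z_t)+M(z_t-z_{t-1})^+\big].
\]
Write $[\cdot]$ for clipping to $[0,1]$. Any schedule $\rho$ costs at least $\sum_jw_jV_j(z^j)$, where $z^j_t=[(\rho_t-v_{j-1})/w_j]$.

Put $u^j_0=u_1^j=0$ and $u^j_{t+1}=[u^j_t+(s_jr_t-c)/M]$. By induction, $u_t^1\ge\dots\ge u_t^n$. Draw one uniform $U$ and host $\sum_jw_j\mathbf 1\{U<u^j_t\}$ in slot $t$. This level is a breakpoint, and the expected cost is $\sum_jw_jV_j(u^j)$. It remains to prove that $V_j(u^j)\le(2+s\kappa/M)V_j(z)$ for every $z$.

Fix $j$, write $u=u^j$, and let $e_t=u_{t+1}-u_t$ and $Y=\sum_{t\le T}e_t^+$. Summation by parts, with $0\le u_t\le1$, gives
\begin{equation}\label{eq:abel}
\sum_{t\le T}z_te_t\le\sum_{t\le T}(z_t-z_{t-1})^+ .
\end{equation}
We bound three quantities.

First, clipping is a projection, so $(c-s_jr_t)(u_{t+1}-z_t)\le Me_t(z_t-u_{t+1})$. Also $\sum_te_tu_{t+1}=\frac12u_{T+1}^2+\frac12\sum_te_t^2\ge0$. With \eqref{eq:abel}, this gives
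\[
\sum_{t\le T}\big[cu_{t+1}+s_jr_t(1-u_{t+1})\big]\le V_j(z).
\]

Second, using $u_t$ in place of $u_{t+1}$ adds $\sum_t(s_jr_t-c)e_t$ to this sum. If $s_j\kappa\le c$, then $u\equiv0$ and nothing is added. Otherwise, since $\sum_te_t^-\le Y$, the addition is at most $(s_j\kappa-c)Y+cY\le s\kappa Y$.

Third, $Me_t^+\le s_jr_t$ and $Me_t^-\le c$. Hence
\[
Me_t^+=(1-z_t)Me_t^++z_tMe_t^-+Mz_te_t\le s_jr_t(1-z_t)+cz_t+Mz_te_t .
\]
Summing and using \eqref{eq:abel} gives $MY\le V_j(z)$.

The fetch cost of $u$ is at most $MY$. Therefore
\[
V_j(u)\le V_j(z)+(s\kappa+M)Y\le(2+s\kappa/M)V_j(z). \qedhere
\]
\end{proof}

\end{document}
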